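# Optimal Learning with a Misspecified Polynomial Belief Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which alternative the knowledge gradient policy eventually selects when it fits a parabola to a concave function that is not a parabola. Suppose that the function is higher at the center of the domain than at both ends. We prove that the policy selects the midpoint of the longest horizontal chord of the graph, and that it divides its measurements equally between the two ends of this chord. This holds almost surely, for every prior and noise level, up to an error that vanishes as the grid of alternatives is refined. The shape of the function above the chord, including the position of its maximum, has no effect on the limit. For polynomial beliefs of any degree, we show that a nondegenerate limit must be a zero of an optimal numerical differentiation formula applied to the truth. The predicted opportunity costs are close to published experimental values.

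**Keywords** Ranking and selection · Knowledge gradient · Model misspecification · Optimal design

## 1 Introduction

We study the knowledge gradient (KG) policy when its parametric belief model is wrong. Cheng, Jamshidi and Powell [6] motivate their local parametric model with an experiment in which KG with a quadratic belief misses the optimum of an asymmetric concave function. We ask where the policy goes instead. The answer is not obvious, because the best-fitting parabola depends on where we measure, and the measurements depend on the parabola. Such a loop could cycle, or could end at a point determined by the prior and the early noise. We show that it leads to the midpoint of the longest horizontal chord.

The KG policy for correlated normal beliefs is developed in [13], and [18] adapts it to linear models. Consistency is proved in [13] and [1] when the truth is drawn from the prior. For independent beliefs, [20] derives limiting sampling ratios from normal tail estimates. These results do not cover a truth outside the span of the basis functions.

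A second line of work comes from experimental design. Optimal designs for the turning point of a parabola and for the slope of a polynomial are studied in [5] and [8]. [12] proves convergence of a sequential design for the turning point of a correct two-parameter model, and [14] treats adaptive D-optimal designs for correct generalized linear models. Our limiting design has two support points for three parameters, and singular limits of this kind cause difficulties. [19] shows that least squares can behave irregularly near them. [17] shows that myopic variance minimization can be trapped by its prior on an inefficient singular design.

For misspecified models, [16] and [4] bound the loss of suitable bandit algorithms by the approximation error, without locating a limit. In economics, [10] describes steady states in which the belief is the best fit to the data it generates. [11] shows that action frequencies follow a differential inclusion and need not converge, while [15] proves convergence for a class of models with one unknown parameter. Posterior sampling is studied in [7]. In our problem all KG values tend to zero, and decisions depend on the shape of a vanishing covariance matrix. We know of no earlier result that identifies the limit of KG under a misspecified polynomial belief.

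Our contributions are the following: 1) we show that KG measures where a polynomial that is nearly orthogonal to the truth is largest in absolute value; 2) for quadratic beliefs, we prove global almost sure convergence and give the limit in closed form; 3) for every degree, we derive an equation that any nondegenerate limit must satisfy.

Section 2 sets out the model. Section 3 analyzes a single KG decision, and Section 4 passes to continuous time. Section 5 contains the convergence results, which Section 6 compares with the experiments in [6].

## 2 Model

The alternatives form a grid $\mathcal X=\{-1,-1+h,\dots,1\}$ with $M\ge p+1$ points, where $p\ge2$ is the degree of the belief model. The truth is a fixed function $f\in C^p[-1,1]$. Measuring $x^n$ produces
$$\hat y^{n+1}=f(x^n)+\epsilon^{n+1}.$$
The successive errors at each alternative are i.i.d. and integrable, with mean zero. Their distribution may depend on the alternative. We work on the almost sure event that each of these sequences obeys the law of large numbers.

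The policy assumes that $f$ belongs to the space $\mathcal P_p$ of polynomials of degree at most $p$. It uses a nondegenerate normal prior with mean $\theta^0$, and treats the errors as $\mathcal N(0,\lambda)$ for some $\lambda>0$.

We write $\|\cdot\|$ for the maximum norm on $[-1,1]$. A *peak* of a nonzero polynomial $q$ is a point of $[-1,1]$ where $|q|=\|q\|$. A *design* is a probability measure on $[-1,1]$. It is *singular* if it has at most $p$ support points. Table 1 collects the main notation.

Table 1: Notation

| Variable | Description |
|---|---|
| $\theta^n$ | Posterior mean, an element of $\mathcal P_p$ |
| $\hat x^n$ | Selected alternative, a maximizer of $\theta^n$ on $\mathcal X$ |
| $\xi^n$ | Empirical distribution of $x^0,\dots,x^{n-1}$ |
| $\theta_\xi$ | Least squares fit of $f$ under a nonsingular design $\xi$ |
| $d$ | A metric for weak convergence of designs |

Our main theorem uses the following assumption.

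**Assumption 1** *We have $f''<0$ on $[-1,1]$ and $f(0)>\max\{f(-1),f(1)\}$.*

Let $f^\circ=\max\{f(-1),f(1)\}$ and $[z_-,z_+]=\{f\ge f^\circ\}$. The longest horizontal chord of the graph lies over this interval. We define
$$x^\circ=\tfrac12(z_-+z_+),\qquad \xi^\circ=\tfrac12(\delta_{z_-}+\delta_{z_+}).$$

### 2.1 Bayesian Inference

Let $\langle\cdot,\cdot\rangle_0$ be $\lambda$ times the prior precision form on $\mathcal P_p$, and put $\langle q,r\rangle_n=\langle q,r\rangle_0+\sum_{k<n}q(x^k)r(x^k)$. The posterior mean is determined by
$$\langle\theta^n,r\rangle_n=\langle\theta^0,r\rangle_0+\sum_{k<n}\hat y^{k+1}r(x^k),\qquad r\in\mathcal P_p. \tag{1}$$
The posterior covariance is $\lambda K_n$, where $\langle K_n(\cdot,x),r\rangle_n=r(x)$. With $Z$ standard normal, the KG value is
$$\nu^n_x=\mathbb E\max_{y\in\mathcal X}\big(\theta^n(y)+Z\tilde\sigma_x(y)\big)-\theta^n(\hat x^n),\qquad \tilde\sigma_x=\frac{\sqrt\lambda\,K_n(\cdot,x)}{\sqrt{1+K_n(x,x)}}. \tag{2}$$
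The policy measures a maximizer $x^n$ of $\nu^n_x$, with ties broken arbitrarily. This is the policy of [18] and of [6, Section 3.1].

Lemma 1 in Appendix A shows that $K_n\to0$ and $\theta^n-\theta_{\xi^n}\to0$. Below, $o(1)$ refers to $n\to\infty$ with the problem and the sample path fixed.

## 3 Knowledge Gradient with a Polynomial Belief Model

For $y\in\mathcal X$, let $\Delta_y=\theta^n(\hat x^n)-\theta^n(y)$ and $d_y=K_n(\cdot,y)-K_n(\cdot,\hat x^n)$. Define
$$\kappa_n(x)=\min_{y:\,d_y(x)\ne0}\frac{\Delta_y}{n|d_y(x)|},\qquad \kappa_n=\min_{x\in\mathcal X}\kappa_n(x).$$
We call $\theta^n$ *$\gamma$-curved* if $\hat x^n\ne\pm1$ and $\Delta_y\ge\gamma(y-\hat x^n)^2$ for all $y\in\mathcal X$, except possibly one neighbor $y'$ of $\hat x^n$.

The next proof combines normal tail estimates, as in [20], with the envelope formula for the gradient of KG, which [21] uses for computation.

**Proposition 1** *The sequence $\kappa_n$ is bounded, and $\kappa_n(x^n)=\kappa_n+o(1)$. There are $q^n\in\mathcal P_p$ with $\|q^n\|=1$ such that*
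$$q^n(x^n)\ge1-p^2h-o(1),\qquad \int q^n\,d\xi^n=o(1),\qquad \Big|\int q^nf\,d\xi^n\Big|\le\kappa_n+o(1). \tag{3}$$
*When $\hat x^n\ne\pm1$, we have $\kappa_n\le Ah+o(1)$. When $\theta^n$ is $\gamma$-curved, every $r\in\mathcal P_p$ satisfies*
$$\Big|\int q^nr\,d\xi^n-r'(\hat x^n)\int q^nx\,d\xi^n\Big|\le(A_\gamma h+o(1))\|r\|. \tag{4}$$
*Here $A$ depends only on $f$ and $p$, and $A_\gamma$ only on $f$, $p$ and $\gamma$.*

*Proof* Pairing $d_y$ with the identity function gives $|y-\hat x^n|\le(n+O(1))\max_{\mathcal X}|d_y|$. Therefore
$$\kappa_n\le(1+o(1))\min_{y\ne\hat x^n}\frac{\Delta_y}{|y-\hat x^n|}.$$
This is bounded by Lemma 1. If $\hat x^n$ is interior, the gaps at its two neighbors sum to at most $h^2\|(\theta^n)''\|$, which gives $\kappa_n\le Ah+o(1)$.

Put $b_y(x)=\sqrt\lambda\,d_y(x)/\sqrt{1+K_n(x,x)}$, so that $\nu^n_x=\mathbb E\max_y(Zb_y(x)-\Delta_y)$. For $b>0$ and $\Delta\ge0$,
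$$b\,\mathbb P(Z\ge1+\Delta/b)\le\mathbb E(bZ-\Delta)^+\le b\,e^{-\Delta^2/2b^2}.$$
We apply the lower bound to a $y$ that attains $\kappa_n$ and an $x$ that maximizes $|d_y|$. For this pair $|b_y(x)|$ is at least of order $1/n$. We sum the upper bound over $y$. For large $n$ this gives
$$\exp\Big(-\frac{n^2(\kappa_n^2+o(1))}{2\lambda}\Big)\le\nu^n_{x^n}\le M\exp\Big(-\frac{n^2\kappa_n(x^n)^2}{2\lambda}\Big). \tag{5}$$
Hence $\kappa_n(x^n)=\kappa_n+o(1)$.

Write $\tilde\sigma=\tilde\sigma_{x^n}$, let $Y$ maximize $\theta^n+Z\tilde\sigma$ on $\mathcal X$, and set $g(r)=\mathbb E[Zr(Y)]$. Using $Y$ as a feasible choice in (2), together with the symmetry of $Z$, we get $\nu^n_x\ge\nu^n_{x^n}+|g(\tilde\sigma_x)|-g(\tilde\sigma)$. Thus $|g(\tilde\sigma_x)|\le g(\tilde\sigma)$ for every $x\in\mathcal X$.

Let $\tilde q(x)=g(K_n(\cdot,x))$, so that $\langle\tilde q,r\rangle_n=g(r)$. Since $K_n\to0$, we have $\tilde q(x^n)\ge(1-o(1))\max_{\mathcal X}|\tilde q|$.

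Next let $W=Z(\tilde\sigma(Y)-\tilde\sigma(\hat x^n))$. For large $n$ we have $0\le\Delta_Y\le W\le|Z|$ and
$$0<\nu^n_{x^n}\le\mathbb EW=g(\tilde\sigma)\le\sqrt\lambda\,\|\tilde q\|.$$
Fix $\eta>0$ and put $T=n(\kappa_n+\eta)/\sqrt\lambda$. By (5), eventually $\mathbb E[Z^2;|Z|>T]\le\mathbb EW$, and so $\mathbb E[|Z|W]\le(T+1)\mathbb EW$. As $\eta$ is arbitrary,
$$\mathbb E[|Z|\Delta_Y]\le n(\kappa_n+o(1))\|\tilde q\|. \tag{6}$$

Take $q^n=\tilde q/\|\tilde q\|$. Markov's inequality $\|q'\|\le p^2\|q\|$ gives the first part of (3), and $g(1)=0$ gives the second. The third follows from (6), because $|g(\theta^n)|\le\mathbb E[|Z|\Delta_Y]$ and, by (1), $n^{-1}\langle q^n,\theta^n\rangle_n=\int q^nf\,d\xi^n+o(1)$.

For (4), interpolate $r$ linearly at $\hat x^n$ and $y'$. The slope is $r'(\hat x^n)+O(h\|r\|)$. The remainder at $y\in\mathcal X$ is at most a constant times $\|r\||y-\hat x^n||y-y'|\le2\|r\|\Delta_y/\gamma$. Now apply $g$ and use (6). ∎

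## 4 A Continuous-Time Model for the Sampling Frequencies

### 4.1 Limit Paths

We pass to continuous time in the manner of [3]. A *path* is a probability measure $dt\,u_t(dx)$ on $[0,1]\times[-1,1]$, where each $u_t$ is a design. We write
$$\Xi_t=\int_0^tu_s\,ds,\qquad \xi_t=\Xi_t/t.$$
A point $x$ is *sampled at time $t$* if $(t,x)$ lies in the support of the path. The support of $\xi_t$ increases with $t$.

Take a sequence of problems with the same $f$ and with $h_j\to0$, and fix a sample path of each. Choose $n_j$ so large that $n_j/j\to\infty$ and that, in problem $j$, the form $n^{-1}\langle\cdot,\cdot\rangle_0$ and all the $o(1)$ terms above are below $1/j$ for $n\ge n_j/j$. A *limit path* is a subsequential weak limit of the laws of $(t,x^{\lfloor tn_j\rfloor})$, with $t$ uniform on $[0,1]$.

If a limit path samples $x$ at time $t>0$, there are steps $k_j$ with $k_j/n_j\to t$, $x^{k_j}\to x$ and $\xi^{k_j}\to\xi_t$. We can therefore pass to the limit in Proposition 1.

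### 4.2 The Quadratic Belief Model

Let $p=2$, let Assumption 1 hold, and let $\xi$ be nonsingular. Bars and covariances refer to $\xi$. By Lemma 1, $\theta_\xi$ is a strictly concave parabola. We denote its vertex by $m\in\mathbb R$.

Let $P$ be the monic quadratic orthogonal to $1$ and $x$. Its roots satisfy $-1<\pi_1<\bar x<\pi_2<1$. Put $m_0=(\pi_1+\pi_2)/2$. The polynomial
$$q_s=\frac{x-\bar x}{\operatorname{Var}(x)}+\frac{2(s-m_0)}{\int P^2d\xi}\,P$$
satisfies $\int q_sr\,d\xi=r'(s)$ for $r\in\mathcal P_2$. For $s\ne m_0$ it is a multiple of $(x-v_s)^2-R_s^2$, where
$$v_s=m_0-\frac{\int P^2d\xi}{4(s-m_0)\operatorname{Var}(x)},\qquad R_s^2=\int(x-v_s)^2d\xi. \tag{7}$$

For $s>m_0$, $q_s$ is convex and $q_s(1)>0$. Also $q_1$ changes sign twice in $(-1,1)$, since it is orthogonal to $1$ and to the strictly monotone function $(1-x)^2$. Hence
$$v_s+R_s<1\quad(s>m_0),\qquad v_1-R_1>-1. \tag{8}$$
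A vertex $v_s\in(-1,1)$ is a peak of $q_s$ exactly when
$$R_s\ge(1+|v_s|)/\sqrt2. \tag{9}$$
If (9) holds and $R_s+|v_s|<1$, then $|v_s|<3-2\sqrt2$, and so
$$R_s-|v_s|>4\sqrt2-5>3/5. \tag{10}$$

The covariance $\operatorname{Cov}(x,f)=\operatorname{Cov}(x,\theta_\xi)$ has the sign of $m-m_0$. When it vanishes, $\operatorname{Cov}(x^2,f)<0$. We may therefore write
$$\big(\operatorname{Cov}(x,f),\operatorname{Cov}(x^2,f)\big)=C(\sin\alpha,-\cos\alpha),\qquad C>0,\quad|\alpha|<\pi,$$
where $\alpha$ has the sign of $m-m_0$. Define
$$\varphi_\alpha=x\cos\alpha+x^2\sin\alpha,\qquad q=\varphi_\alpha-\bar\varphi_\alpha,\qquad F=-\tfrac12(\max q+\min q),$$
with the extrema taken over $[-1,1]$.

The quadratics orthogonal to $1$ and $f$ are the multiples of $q$, and $q_m$ is one of them. For $\alpha\ne0$ we write $v=v_m=-\frac12\cot\alpha$ and $R=R_m$. If $F>0$, only minimizers of $q$ are peaks. If $F<0$, only maximizers are. Reflecting the interval changes the signs of $m$, $\alpha$, $v$ and $F$, and we use reflected versions of our statements freely.

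Let $[a_1,a_2]=\{f\ge\bar f\}$. Then
$$\alpha\ge0\ \Rightarrow\ f(-1)<\bar f,\qquad\quad \alpha>0\ \Rightarrow\ v\le\tfrac12(a_1+a_2). \tag{11}$$
Indeed, $a_1=-1$ would give $\operatorname{Cov}(x,f)=\int(x-a_2)(f-\bar f)\,d\xi<0$. The second implication restates $\int(x-a_1)(a_2-x)(f-\bar f)\,d\xi\ge0$.

Along a path, $\alpha$ and $F$ are locally Lipschitz while $\xi_t$ is nonsingular. Differentiating the two covariances gives, almost everywhere,
$$tC\dot\alpha=\int q\,(f-\bar f)\,du_t. \tag{12}$$

**Proposition 2** *Suppose that a limit path samples $x$ at time $t>0$. If $\xi_t$ is singular or $|m|\le1$, then*
$$x\text{ is a peak of a nonzero element of }\mathcal P_2\text{ orthogonal to }1\text{ and }f\text{ under }\xi_t. \tag{13}$$
*If $m>1$, then $x$ is a peak of $q_1$ or $x=-1$. The reflected statement holds if $m<-1$.*

*Proof* Pass to a subsequence of the steps $k_j$ along which $\kappa_{k_j}\to\kappa$ and $\theta^{k_j}\to\theta$. If $\kappa=0$, then (3) gives (13).

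If $\kappa>0$, the selected alternative is eventually an endpoint, which we take to be $1$. For a quadratic, $r(1)-r(y)=(1-y)r'(s)$ with $s=(1+y)/2$. Thus
$$\kappa_n(x)=\min_{s\in\{0,h/2,\dots,1-h/2\}}\frac{(\theta^n)'(s)}{|q^n_s(x)|}, \tag{14}$$
where $q^n_s$ represents $r\mapsto r'(s)$ for the form $n^{-1}\langle\cdot,\cdot\rangle_n$. These polynomials are affine in $s$, and they stay bounded because $\kappa>0$. Their limits represent $r'(s)$ under $\xi_t$ for all $s\in[0,1]$. A quadratic that vanishes on the support of $\xi_t$ is therefore zero. So $\xi_t$ is nonsingular and $\theta=\theta_{\xi_t}$.

In the limit, $\kappa\|q_s\|\le\theta'(s)$ on $[0,1]$, which gives $m>1$. By Proposition 1, $\kappa|q_s(x)|=\theta'(s)$ for some $s$. As $q_s$ and $\theta'(s)$ are affine in $s$, this equality also holds at $s=1$ or at $s=0$. In the first case $x$ is a peak of $q_1$. In the second, $x$ is a peak of $q_0$ and $\kappa\|q_0\|=\theta'(0)>\theta'(1)\ge\kappa\|q_1\|$. Lemma 2 then gives $x=-1$.

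Conversely, if $\xi_t$ is nonsingular and $m>1$, then $\hat x^{k_j}=1$ for large $j$, and (14) gives $\kappa>0$. ∎

## 5 Convergence Results

We now identify the limit of the policy. The supporting lemmas are stated and proved in Appendix A.

**Theorem 1** *Let $p=2$ and let Assumption 1 hold. For every $\varepsilon>0$ there is $\delta>0$, depending only on $f$ and $\varepsilon$, with the following property. For every $h\le\delta$, every prior, every $\lambda$ and all error distributions, almost surely*
$$d(\xi^n,\xi^\circ)\le\varepsilon\quad\text{and}\quad|\hat x^n-x^\circ|\le\varepsilon\qquad\text{for all large }n.$$

*Proof* We first note that
$$m\to x^\circ\quad\text{as nonsingular designs }\xi\text{ tend to }\xi^\circ. \tag{15}$$
Indeed, $\int(\theta_\xi-f^\circ)^2d\xi\le\int(f-f^\circ)^2d\xi\to0$. By Lemma 1, the fits are bounded, and every limit of them is a strictly concave parabola with equal values at $z_-$ and $z_+$.

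By (15) and Lemma 1, it suffices to prove the assertion about $\xi^n$. If it fails, there is a limit path with $\xi_1\ne\xi^\circ$. Let $t_0$ be the supremum of the times at which $\xi_t$ is singular, with $t_0=0$ if there are none. We show that $\xi_t=\xi^\circ$ on $(0,t_0]$ and that $t_0=1$.

*Step 1: A path that satisfies (13) on $(0,t_0]$ has $\xi_t=\xi^\circ$ there.*

The support cannot be a single point, because the polynomial in (13) would vanish at its peak. So it consists of the same two points for all $t\le t_0$. Orthogonality to $1$ shows that a point can be sampled only when its mass is no larger than that of the other. The two masses are therefore always equal.

The polynomial thus attains $\|q\|$ at one point and $-\|q\|$ at the other, so one of them is an endpoint. Orthogonality to $f$ shows that $f$ has equal values at the two points. The only such pair is $\{z_-,z_+\}$.

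*Step 2: A path that satisfies (13) on $(0,T]$ has $t_0\ge T$.*

Suppose that $t_0<T$. Within this step we reflect and add a constant so that $f(1)=0\ge f(-1)$, and we write $z=z_-<0$.

For $\alpha>0$, let $\ell$ be the maximum of $f$ on $[-1,\max(v,-1)]$. For $\alpha<0$, let it be the maximum on $[\min(v,1),1]$, and let $\ell=0$ at $\alpha=0$. On $(t_0,T]$ consider the locally Lipschitz function
$$H=\max\{0,\bar f,\ell\}.$$

We claim that $H$ is nonincreasing. Only $\pm1$ and $v$ can be sampled, so all sampled points have $f\le H$. Hence $\dot H\le0$ almost everywhere on $\{H=0\}\cup\{H=\bar f\}$. It remains to consider the open set of times $E=\{\ell>\max(0,\bar f)\}$.

On $E$, (11) and its reflection give $a_1<v<a_2$, so $f(v)>\bar f$. We also have $f(v)>0$. For $\alpha>0$ this follows from $\ell>0$ and concavity, and for $\alpha<0$ it follows from $\bar f>f(1)$. By Lemma 4(b) and its reflection, $|\alpha|$ is nonincreasing on each interval of $E$. So is $\ell$, which proves the claim.

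Let $H_0=\lim_{t\downarrow t_0}H$, and suppose that $H_0>0$. We first check that $\limsup_{t\downarrow t_0}\bar f<H_0$. If $t_0>0$, then $\bar f\to0$ by Step 1. If $t_0=0$ and $\bar f(t_k)\to H_0$ with $t_k\to0$, take a weak limit of the rescaled paths $t\mapsto\Xi_{tt_k}/t_k$. It satisfies the closed condition (13). Its final design has $f\le H_0$ on its support and $\bar f=H_0$, so it is supported on $\{f=H_0\}$. This contradicts Step 1.

Consequently some interval $J=(t_0,t_1)$ lies in $E$. On $J$ the sign of $\alpha$ is constant and $v$ is monotone. We shorten $J$ so that $v$ varies by less than $1/10$, and put $Q=(x-v)^2-R^2$. There are two cases.

- Suppose that $v$ is never a peak during $J$. Then the support is $\{-1,z,1\}$ with $z>-1$, and $\int Qf\,d\xi_t=0$ forces $Q(-1)=0$ throughout $J$. So $-1$ is never sampled and has no mass, a contradiction.
- Otherwise choose $t\in J$ at which $v$ is a peak. If $-1$ is sampled at some time in $J$, then $v\ge0$ at that time, and by continuity we can choose $t$ with $F=0$. In that case $v>-1/10$ and equality holds in (9), so $Q(-1)>0$. By (9), $Q<0$ at all earlier values of $v$. Thus $Qf<0$ at every support point where $f\ne0$. Since $\int Qf\,d\xi_t=0$, the design is singular, a contradiction.

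We conclude that $H\equiv0$. By (11), $\alpha>0$. Also $x_-:=\max(v,-1)\le z$, so $\alpha<\pi/2$, and only $x_-$ and $1$ are sampled. Nonsingularity gives $\bar f<0$, so $F\ge0$ by Lemma 4(a).

Now $q(x_-)+q(1)\le0$, and strict convexity gives $q<0$ on $[x_-,0]$. Together with (9), this shows that $q<0$ at all points of $[-1,0]$ to the right of $x_--1/\sqrt2$.

Let $e<z$ be the leftmost support point of $\xi_T$. On the support, $f$ is negative to the left of $z$ and zero elsewhere. So $\int qf\,d\xi_t=0$ requires $x_-(t)\ge e+1/\sqrt2$ for every $t\in(t_0,T]$. But $e$ is a limit of sampled points $x_-(t)$. This contradiction completes Step 2.

*Step 3: Every limit path has $t_0=1$.*

If $0<t_0<1$, then (15) gives $|m|<1$ just after $t_0$, contrary to Step 2. Suppose that $t_0=0$. We show that $|m|<1$ at all times, which again contradicts Step 2.

Let $y^*$ be the smallest $y\in[3/5,1]$ with $f(y)\le f(-1/25)$, and let $y^*=1$ if there is none. By concavity and Assumption 1, every $y\in[y^*,1]$ satisfies $f(-(1-y)^2/4)\ge f(y)$. Applying Lemma 3 with $y=\max(v_1+R_1,y^*)$, and then Lemma 5, we obtain
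$$\text{no point of }(3/5,y^*)\text{ is sampled}\quad\Longrightarrow\quad m<1\text{ at all times}. \tag{16}$$

At least one of $f(3/5)\le f(-1/25)$ and $f(-3/5)\le f(1/25)$ holds. Otherwise concavity would make each of $f(\pm1/25)$ larger than the other. After reflecting, we may assume the second inequality. The interval in the reflection of (16) is then empty, so $m>-1$ at all times.

It remains to verify the hypothesis of (16). When $\alpha=0$, only endpoints are sampled. When $\alpha>0$, an interior sampled point is the vertex $v_s$ with $s=\min(m,1)$, and (8) and (9) give $v_s<1-1/\sqrt2$.

Consider finally the open range of negative angles for which $3/5<v<y^*$. Here $f(v)>f(-1/25)$, so $f<f(v)$ on $[-1,-1/25]$. Suppose that $v$ is a peak. By (9), $w=v-x$ satisfies $w\ge-R/2$ on $[-1,1]$. Integrating $(w-R)^2(w+R/2)\ge0$ gives $\int w^3d\xi_t\ge R^3$. Orthogonality and Jensen's inequality now yield
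$$\bar f=R^{-2}\int w^2f\,d\xi_t\le f\Big(v-R^{-2}\int w^3d\xi_t\Big)<f(v),$$
because the argument of $f$ is at most $v-R\le1-\sqrt2$.

The reflection of Lemma 4(b) therefore gives $\dot\alpha\ge0$ throughout this range, whether or not $v$ is a peak. If $\alpha(T)$ were in the range, we would have $\alpha\le\alpha(T)<0$ on $(0,T]$. Then $-1<m<m_0<1$ on $(0,T]$, contrary to Step 2. So the range is never visited, and (16) applies. ∎

**Corollary 1** *Under Assumption 1 with $p=2$, the lower and upper limits of the opportunity cost $\max_{\mathcal X}f-f(\hat x^n)$ are almost surely within $\varepsilon$ of $\max f-f(x^\circ)$ once $h$ is small enough. This value is zero exactly when the maximizer bisects the longest horizontal chord. It is at most $\frac12(\max f-f^\circ)$, and the factor $\frac12$ cannot be improved.*

*Proof* The first two statements follow from Theorem 1. The point $x^\circ$ lies at least halfway from one end of the chord to the maximizer, so concavity gives the bound. For sharpness, take smooth strictly concave approximations of a tent that vanishes at $\pm1$ and has its apex near $1$. ∎

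We turn to arbitrary degree. For $a\in[-1,1]$, let $\chi_a$ be the signed measure of least total variation with $\int r\,d\chi_a=r'(a)$ on $\mathcal P_p$. By the Hahn–Banach theorem, its total variation is
$$\Lambda(a)=\max\{r'(a):r\in\mathcal P_p,\ \|r\|\le1\}.$$
Any minimizer is supported on the peaks of an extremal polynomial. There are at most $p+1$ peaks, so $\chi_a$ is unique. Uniqueness and continuity of $\Lambda$ show that $\chi_a$ and $|\chi_a|$ are weakly continuous in $a$. Define
$$D_pf(a)=\int f\,d\chi_a,\qquad\zeta_a=|\chi_a|/\Lambda(a).$$
The design $\zeta_a$ is the classical optimal design for the slope at $a$; see [9] and [8].

**Theorem 2** *Let $p\ge2$ and $f\in C^p[-1,1]$. For all $\gamma,\varepsilon>0$ there is $\delta>0$ such that the following holds almost surely whenever $h\le\delta$. If, for some $a\in[-1,1]$ and all large $n$, $\theta^n$ is $\gamma$-curved and $|\hat x^n-a|\le\delta$, then $|D_pf(a)|\le\varepsilon$ and $d(\xi^n,\zeta_a)\le\varepsilon$ for all large $n$.*

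*Proof* Take a sequence of counterexamples with $\delta\to0$ and $a_j\to a$, and form a limit path. By continuity, it suffices to show that $\xi_1=\zeta_a$ and $D_pf(a)=0$. By (3) and (4), each point sampled at time $t$ is a peak of some $q$ with $\|q\|=1$ such that, for some $c\in\mathbb R$,
$$\int qf\,d\Xi_t=0,\qquad\int qr\,d\Xi_t=c\,r'(a)\quad(r\in\mathcal P_p).$$

Let $I(t)=\min\{\int r^2d\Xi_t:r\in\mathcal P_p,\ r'(a)=1\}$, which is nonnegative and nondecreasing. The space $N_t$ of polynomials in $\mathcal P_p$ that vanish on the support of $\Xi_t$ decreases with $t$. It is therefore constant on each of finitely many intervals.

Inside such an interval, and also at $t=1$, every sampled point is a common zero of $N_t$. Hence $q\notin N_t$ and $cq'(a)=\int q^2d\Xi_t>0$. So $q/q'(a)$ attains $I(t)=c/q'(a)$, and the minimizer $r_t$ is unique modulo $N_t$. It follows that, almost everywhere,
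$$\dot I=\int r_t^2\,du_t\ge\Lambda(a)^{-2}.$$
Thus $I(1)\ge\Lambda(a)^{-2}$.

At $t=1$, the measure $q\xi_1/c$ represents $r\mapsto r'(a)$. Its squared total variation is at most
$$c^{-2}\int q^2d\xi_1=1/I(1)\le\Lambda(a)^2.$$
So this measure is $\chi_a$, which gives $D_pf(a)=0$. Equality in the Cauchy–Schwarz inequality makes $|q|$ constant on the support, so $\xi_1=\zeta_a$. ∎

For $p=2$ the formula is
$$D_2f(a)=\begin{cases}\dfrac{f(1)-f(2a-1)}{2-2a},&0\le a\le\frac12,\\[2mm](a-\frac12)f(-1)-2af(0)+(a+\frac12)f(1),&\frac12\le a\le1,\end{cases}$$
with the reflected formula for $a<0$. If $f''<0$ but $f(0)\le f^\circ$, the only possible interior limit is therefore the vertex of the parabola that interpolates $f$ at $-1$, $0$ and $1$.

## 6 Numerical Comparison

The experiments in [6, Section 7.3] use $f(x)=\mathbb E\min(x,D)-\eta_2x$ on $[1,60]$, with grid spacing $0.2$. We take the case $D\sim\mathcal N(35,1)$. Table 2 compares our limits with the opportunity costs (OC) that [6, Table 3] reports for the quadratic belief after 50 measurements. We ran no new simulations.

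Table 2: Predicted limits and reported opportunity costs

| $\eta_2$ | True optimum | Limiting measurements | Limiting selection | Predicted OC | Reported OC (SE) |
|---|---|---|---|---|---|
| 0.3 | 35.52 | 24.29, 60 | 42.14 | 1.80 | 1.92 (0.40) |
| 0.7 | 34.48 | 1, 49.57 | 25.29 | 2.57 | 2.47 (0.22) |
| 0.9 | 33.72 | 1, 38.78 | 19.89 | 1.34 | 1.35 (0.08) |
| 0.1 | 36.28 | 1, 30.5, 60 | 47.08 | 1.03 | 1.39 (0.22) |

The first three rows satisfy Assumption 1, and each prediction is within one reported standard error. The last row does not satisfy it, so its entry is the candidate given by Theorem 2. The agreement suggests that the reported costs are mostly permanent bias, which a larger budget would not remove.

## 7 Conclusion

We determined where the knowledge gradient goes when it fits a parabola to a concave function whose center is higher than its ends. The policy searches for two points of equal height that are as far apart as possible, and it selects their midpoint. This is efficient when the truth is a parabola. Otherwise the error persists, and the limiting design cannot reveal it, since a parabola fits any two points exactly.

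Some questions remain open. Our compactness argument gives neither an explicit grid size nor a rate in $n$. When $f(0)\le f^\circ$ or $p>2$, we have characterized the possible nondegenerate limits but have not proved convergence. We have also treated only one decision variable.

## A Proofs

We use one classical fact [2]. The weighted least squares solution of a linear system of full column rank is a convex combination of the solutions of its nonsingular square subsystems.

**Lemma 1** *The fits $\theta_\xi$ are bounded by a constant that depends only on $f$ and $p$. For $p=2$, $\min f''\le\theta_\xi''\le\max f''$. Under the KG policy, $K_n\to0$ and $\theta^n-\theta_{\xi^n}\to0$.*

*Proof* For finitely supported $\xi$, the fit is a convex combination of interpolants of $f$ at $p+1$ points. Newton's divided difference formula gives the first two claims. General designs follow by approximation.

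The prior is equivalent to $p+1$ fixed linear observations, and the sample means are bounded. The same fact therefore shows that $\theta^n$ is bounded.

The kernels $K_n$ decrease to a positive semidefinite limit $K_\infty$. If $x$ has been measured $N_x$ times, then $K_n(x,x)\le1/N_x$. Hence $\tilde\sigma_{x^n}\to0$ and $\max_x\nu^n_x\to0$.

If $K_\infty\ne0$, some alternative $x$ has $K_\infty(x,x)>0$. The limit of $\tilde\sigma_x$ is then positive at $x$ and zero at every alternative measured infinitely often. Along a subsequence on which $\theta^n$ converges, $\nu^n_x$ has a positive limit, by the strict form of Jensen's inequality. This is a contradiction. So $K_n\to0$, and $\xi^n$ is eventually nonsingular.

Let $\bar\epsilon_x$ be the mean error at $x$. By (1),
$$\langle\theta^n-\theta_{\xi^n},r\rangle_n=\langle\theta^0-\theta_{\xi^n},r\rangle_0+\sum_xN_x\bar\epsilon_xr(x).$$
The prior term and the alternatives measured finitely often form a bounded functional, whose contribution vanishes because $K_n\to0$. The rest contributes a weighted least squares solution for data that tend to zero. It vanishes by the fact above. ∎

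From now on we are in the setting of Section 4.2.

**Lemma 2** *If $\|q_0\|>\|q_1\|$, then $-1$ is the only peak of $q_0$.*

*Proof* The reflection of (8) gives $q_{-1}(1)<0$. Since $2q_0=q_1+q_{-1}$, we have $q_0(1)<\|q_0\|/2$. Also $q_0(1)-q_0(-1)=2q_0'(0)=2\int q_0^2d\xi>0$. So $1$ is not a peak.

Suppose that $m_0\ne0$ and that $v_0\in(-1,1)$ is a peak. The norm of a quadratic is at least half its leading coefficient. So $\|q_0\|>\|q_1\|$ implies
$$2|m_0|R_0^2>1-m_0. \tag{17}$$

If $m_0>0$, then $m_0<v_0$, and $q_0(1)<\|q_0\|/2$ gives $R_0^2<2(1-v_0)^2$. Hence $2m_0R_0^2<4v_0(1-v_0)^2\le1-v_0$, contrary to (17).

If $m_0=-u<0$, then $q_0(\pi_2)>0$ gives $v_0+R_0<\pi_2<1-2u$. So $R_0<2(1-u)$, and (17) gives $8u(1-u)^2>1+u$. For $u\ge1/3$ this is false, because the left side is at most $32/27$. For $u\le1/3$ it is false because
$$1+u-8u(1-u)^2=(1-4u)^2+u(1-8u^2)>0.\qquad∎$$

**Lemma 3** *Let $r_1<r_2$ be the roots of $q_1$. Suppose that $y\in(0,1]$ satisfies $y\ge r_2$ and $f(-(1-y)^2/4)\ge f(y)$, and that $\xi$ has no mass in $(r_2,y)$. Then $m<1$.*

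*Proof* We must show that $\theta_\xi'(1)=\int q_1f\,d\xi$ is negative. If $\psi$ is positive on $(r_1,y)$ and nonpositive elsewhere, and vanishes at $r_1$ and $y$, then $\int q_1\psi\,d\xi<0$.

If $f(r_1)\ge f(y)$, take $\psi=f-L$, where $L$ interpolates $f$ linearly at $r_1$ and $y$. Then $\int q_1f\,d\xi<L'\le0$.

Otherwise put $s=-(1-y)^2/4$ and $w(x)=(1-x)^2-(1-y)^2$. By concavity, $f\ge f(y)$ on $[s,y]$ and $f\le f(y)$ on $[y,1]$. In particular $r_1<s$. On $[-1,s)$ write
$$\frac{f(y)-f(x)}{w(x)}=\frac{f(y)-f(x)}{s-x}\cdot\frac{s-x}{w(x)}.$$
The first factor is strictly decreasing, by concavity and $f(s)\ge f(y)$. The second is positive, with derivative $-(1+x)(1-x+2s)/w^2\le0$.

Let $c>0$ be the value of the product at $r_1$. The product exceeds $c$ to the left of $r_1$ and is below $c$ on $(r_1,s)$. So $\psi=f-f(y)+cw$ has the required signs. Since $w'(1)=0$, we obtain $\int q_1f\,d\xi=\int q_1\psi\,d\xi<0$. ∎

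The last two lemmas concern limit paths, with $t_0$ as in the proof of Theorem 1. They use only Step 1 of that proof. Let $S$ be the set of times $t>t_0$ at which $0<\alpha<\pi/2$, $F<0$ and $\bar f<f(1)$.

**Lemma 4** *Suppose that (13) holds at all times in $(t_1,t_2]$ at which $\alpha>0$. Suppose also that $t_1=t_0$, or that $t_1>t_0$ and $t_1\notin S$. Then:*

*(a) No time in $(t_1,t_2]$ belongs to $S$.*

*(b) We have $\dot\alpha\le0$ at almost every time in $(t_1,t_2]$ at which $\alpha>0$, $v>-1$, $f(v)>f(1)$, and either $f(v)>\bar f$ or $v$ is not a peak.*

*Proof* Normalize $f(1)=0$. For $0<\alpha<\pi/2$, $q$ has maximizer $1$ and minimizer $x_-=\max(v,-1)$. Put
$$\omega=\tfrac12\big(\partial_\alpha\varphi_\alpha(1)+\partial_\alpha\varphi_\alpha(x_-)\big)-\partial_\alpha\varphi_\alpha.$$
Then $\operatorname{Cov}(\omega,f)=C$, and the envelope theorem gives $\partial_\alpha F=-\bar\omega$. By (12),
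$$tC\dot F=\int qB\,du_t,\qquad B(x)=C-\bar\omega\,(f(x)-\bar f). \tag{18}$$

We claim that $B(1)=\int\omega f\,d\xi_t$ is positive when $F=0$ and $\bar f<0$. In this case $f$ has a zero $z\in(-1,0)$, and it has the sign of $x-z$ on $[-1,1)$.

Both $\omega$ and $q$ take opposite values at $x_-$ and $1$. Modulo $q$, therefore, $\omega$ is a multiple of $\omega_1=(x-x_-)(1-x)$. The multiple is positive, because $\operatorname{Cov}(\omega_1,f)=C(\cos\alpha+(1+x_-)\sin\alpha)>0$. So it suffices to show that $\int\omega_1f\,d\xi_t>0$.

If $x_-\ge z$, then
$$\int\omega_1f\,d\xi_t=\int(x-z)(1-x)f\,d\xi_t+(x_--z)\big(\operatorname{Cov}(x,f)+(\bar x-1)\bar f\big)>0.$$
If $x_-<z$, then $z$ lies in the left half of $[x_-,1]$, so $q(z)<0$. Choose $\beta>0$ so that $\psi=\omega_1+\beta q$ vanishes at $z$. As $\psi(1)=-\psi(x_-)>0$, the value $\psi(z)$ lies above the chord of $\psi$ over $[x_-,1]$. Hence $\psi$ is concave and has the sign of $x-z$. Thus $\int\omega_1f\,d\xi_t=\int\psi f\,d\xi_t>0$, which proves the claim.

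For (a), suppose that $t\in S$, and take the smallest $\tau\ge t_1$ with $(\tau,t]\subset S$. Only $1$ is sampled on this interval. So $\int f\,d\Xi$ is a negative constant there, and $\alpha$ increases by (12).

Since $\int f\,d\Xi_{t_0}\ge0$, we have $\tau>t_0$, and hence $\tau\notin S$. At $\tau$ we still have $\bar f<0$ and $\alpha<\pi/2$, and $\alpha>0$ by (11). Therefore $F(\tau)=0$. By the claim and (18), $F$ increases just after $\tau$. This is a contradiction.

For (b), consider the contributions to (12). If $v$ is sampled, its contribution is negative. If $-1$ is sampled, then $q(-1)>0$, and its contribution is negative by (11). The contribution of $1$ is nonpositive unless $\bar f<0$.

So we may assume that $\bar f<0$ and $u_t(\{1\})>0$, which forces $\alpha\le\pi/2$ and $F\le0$. On $\{\alpha=\pi/2\}$ we have $\dot\alpha=0$ almost everywhere. At the other times $F=0$ by (a), so $\dot F=0$ almost everywhere.

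By (18), the masses of $u_t$ at $1$ and $v$ are then proportional to $B(v)$ and $B(1)>0$. Thus $\dot\alpha$ has the sign of
$$-B(v)\bar f-B(1)(f(v)-\bar f)=-Cf(v)<0.\qquad∎$$

**Lemma 5** *Suppose that $t_0=0$, and that $m<1$ at every time at which $v_1+R_1>3/5$. Then $m<1$ at all times.*

*Proof* By (8) and (10), $v_1$ is not a peak of $q_1$ when $m\ge1$. By Proposition 2, no interior point is sampled at such times. Since $t_0=0$, interior points are sampled at arbitrarily early times. At each of these times $m<1$, and either $\alpha\le0$ or $F\ge0$.

If the conclusion fails, choose such a time $t'$ and a first later time $t_2$ with $m=1$. At $t_2$ we have $\alpha>0$ and $F<0$. Let $t_1$ be the last time in $[t',t_2)$ at which $\alpha\le0$ or $F\ge0$.

On $(t_1,t_2]$ only endpoints are sampled. Whenever $\alpha<\pi/2$ in this interval, only $1$ is sampled, and $\bar f\ge f(1)$ by Lemma 4(a). By (12), $\dot\alpha\le0$ at these times.

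Suppose that $\alpha(t_2)<\pi/2$. Then $v$ is nonincreasing just before $t_2$. Meanwhile $v_1$ increases, by (12) with $-(1-x)^2$ in place of $f$. Since $m_0<m<1$ gives $v<v_1$ in (7), we cannot have $v=v_1$ at $t_2$. This contradicts $m=1$.

Suppose instead that $\alpha(t_2)\ge\pi/2$. As $\alpha$ cannot increase while it is below $\pi/2$, we have $\alpha\ge\pi/2$ on $[t_1,t_2]$. So $v\ge0$ there, and $F(t_1)=0$. By (8), (10) and the triangle inequality, at time $t_1$,
$$\Big(\int x^2d\xi_{t_1}\Big)^{1/2}\ge R-v>3/5.$$
Sampling endpoints increases the second moment. At $t_2$ we therefore have $v_1+R_1\ge(\int x^2d\xi_{t_2})^{1/2}>3/5$, which again contradicts $m=1$. ∎
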